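# A Short Proof That the Modified Jeffreys Mixture for Markov Sources Is Asymptotically Minimax

Claude

*Autonomous unpublished manuscript*

***Abstract*—Takeuchi, Kawabata, and Barron showed that Jeffreys prior, with a small Dirichlet component added, gives a mixture whose worst-case regret for Markov chains of fixed order is minimax up to $o(1)$, over all data sequences. We give a short, self-contained proof. It uses Stirling's formula and the fact that a walk enters and leaves any set of states equally often, up to one. It needs no Laplace integration, no matrix tree theorem, and no division of the parameter space into interior and boundary regions. The proof also gives an explicit remainder and a wider range of weights for the Dirichlet component. The matching lower bound follows from the same calculation.**

***Index Terms*—Dirichlet mixture, Jeffreys prior, Markov source, minimax regret, universal coding.**

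## I. Introduction

We consider universal coding and prediction relative to the Markov chains of order $k$ on $d+1$ symbols. The regret of a code on a sequence is its codelength minus the shortest codelength that any chain in the class assigns to that sequence. Takeuchi, Kawabata, and Barron [10, Theorem 1] constructed a Bayes mixture whose regret on every sequence of length $n$ is at most

$$\frac{\ell d}{2}\log\frac{n}{2\pi}+\log\int\sqrt{\det J(\eta)}\,d\eta+o(1),\tag{1}$$

where $\ell=(d+1)^k$ and $J$ is the Fisher information. Their prior gives weight $1-\kappa_n$ to Jeffreys prior and weight $\kappa_n=((\ell-1)/n)^b$ to a product of Dirichlet$(\alpha)$ priors, where

$$0<\alpha<\frac12,\qquad 0<b<\frac{1/2-\alpha}{k(2\ell-1)}.$$

Our purpose is to prove this theorem by a simpler argument.

The exact minimax code is the normalized maximum likelihood of Shtar'kov [6], whose regret Rissanen [5] expressed through Fisher information. For memoryless sources, Xie and Barron [13] attained the minimax value asymptotically with a modified Jeffreys prior, and Watanabe and Roos [11] later did so with a single Dirichlet prior depending on $n$. For Markov sources, Atteson [1] analyzed Bayes mixtures away from the boundary. Jacquet and Szpankowski [2] found the minimax value by counting Markov types (see [8] for the agreement with (1)), which does not by itself bound the regret of a given mixture. The general upper bound of Takeuchi and Barron [9] for smooth families restricts the maximum likelihood estimate to a compact set in the interior.

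The proof in [10] is the only one known to us for the theorem in full. It treats two regions separately. In the interior, it performs Laplace integration on shrinking neighborhoods and compares empirical with expected Fisher information. This requires bounds on derivatives of the stationary distribution, obtained from the matrix tree theorem. Near the boundary, it invokes two lemmas of [13] and optimizes over the state counts.

We instead bound both components of the mixture in terms of one number, the smallest transition count. Both bounds hold for every sequence, and the theorem follows by adding them.

Several ingredients are borrowed. Estimating Dirichlet integrals by Stirling's formula is standard in the memoryless case [3], [13]. The near balance of transition counts is classical [12] and is also used in [10]. Lemma 1 is a version, for nearly balanced counts, of O'Cinneide's entrywise perturbation bound [4]; see [7] for related bounds involving flows across cuts. For the lower bound we restrict the joint law of parameter and data to a good set, as in [9, Section IV]. No result of these papers is assumed.

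In summary, 1) we reprove the theorem of [10]; 2) we replace its $o(1)$ by $-\log(1-\kappa_n)$ for large $n$; 3) we allow every $0<b<1/2-\alpha$ and show that this threshold cannot be raised; and 4) we prove the matching lower bound. The approximation formulas for prediction in [10] are separate results and are not treated here.

## II. Preliminaries

Fix $d,k\ge1$. Let $\mathcal X=\{0,\dots,d\}$, $L=\mathcal X^k$, and $\ell=|L|$. We view the states $s\in L$ as the vertices of a directed graph. Each pair $(s,x)\in L\times\mathcal X$ is an edge from $s$ to the state formed by the last $k$ symbols of $sx$. Every vertex has in-degree and out-degree $d+1$, and can be reached from any vertex in at most $k$ steps.

A Markov source is given by transition probabilities $\eta=(\eta_{x|s})$. These range over a product $H$ of $\ell$ simplices, with interior $H^\circ$ and Lebesgue measure $d\eta=\prod_s d\eta_{1|s}\cdots d\eta_{d|s}$. For $\eta\in H^\circ$, let $\mu_s=\mu_s(\eta)>0$ be the stationary probability of $s$.

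All probabilities are conditional on an initial state $s_0$, which we suppress. A sequence $x^n$ is then a walk of $n$ steps from $s_0$. Let $n_{x|s}$ be the number of times it uses the edge $(s,x)$, and let $n_s=\sum_x n_{x|s}$. With $0^0=1$, the likelihood and its maximum are

$$p(x^n|\eta)=\prod_{s,x}\eta_{x|s}^{\,n_{x|s}},\qquad \hat p(x^n)=\prod_s\frac{\prod_x n_{x|s}^{\,n_{x|s}}}{n_s^{\,n_s}}.\tag{2}$$

The maximum regret of a probability mass function $q$ on $\mathcal X^n$, in natural logarithms, is

$$\bar r_n(q)=\max_{x^n\in\mathcal X^n}\log\frac{\hat p(x^n)}{q(x^n)}.$$

The Fisher information $J(\eta)$ is block diagonal. The block for $s$ has entries $\mu_s(1_{\{x=y\}}/\eta_{x|s}+1/\eta_{0|s})$ for $1\le x,y\le d$, so its determinant is $\mu_s^d/\prod_{x\in\mathcal X}\eta_{x|s}$. Jeffreys prior and the product Dirichlet$(\alpha)$ prior are therefore

$$\rho_J(\eta)=\frac1{C_J}\prod_s\mu_s^{d/2}\prod_{s,x}\eta_{x|s}^{-1/2},\qquad \rho_{(\alpha)}(\eta)=\frac1{C_{(\alpha)}^{\ell}}\prod_{s,x}\eta_{x|s}^{\alpha-1}.\tag{3}$$

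Here $C_{(\alpha)}=\Gamma(\alpha)^{d+1}/\Gamma((d+1)\alpha)$, and $C_J=\int_H\sqrt{\det J(\eta)}\,d\eta$ is finite because $\mu_s\le1$. Let $m_J$ and $m_{(\alpha)}$ be the mixtures of $p(x^n|\eta)$ under these priors. Finally, put

$$R_n=C_J\Big(\frac n{2\pi}\Big)^{\ell d/2},$$

so that (1) reads $\log R_n+o(1)$.

## III. Results

### A. Minimax Regret

*Theorem 1:* Let $0<\alpha<1/2$ and $\gamma=1/2-\alpha$, and define

$$m_n=(1-\kappa_n)\,m_J+\kappa_n\,m_{(\alpha)}.$$

There is a constant $K=K(d,k,\alpha)>0$ such that, for every $n\ge1$, every $s_0\in L$, and every weight satisfying $Kn^{-\gamma}\le\kappa_n<1$,

$$\bar r_n(m_n)\le\frac{\ell d}2\log\frac n{2\pi}+\log\int_H\sqrt{\det J(\eta)}\,d\eta+\log\frac1{1-\kappa_n}.\tag{4}$$

In particular, if $\kappa_n=((\ell-1)/n)^b$ with $0<b<\gamma$, then $\bar r_n(m_n)\le\log R_n+o(1)$.

Since $k(2\ell-1)\ge3$, the last assertion contains [10, Theorem 1].

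Section IV contains the proof, whose plan is as follows. Let $\nu=\frac12+\min_{s,x}n_{x|s}$. We shall find positive constants $C$ and $c$ such that every sequence satisfies

$$\frac{R_n\,m_J(x^n)}{\hat p(x^n)}\ge1-\frac C{\sqrt\nu}\tag{5}$$

and

$$\frac{R_n\,m_{(\alpha)}(x^n)}{\hat p(x^n)}\ge\frac{c\,n^\gamma}{\sqrt\nu}.\tag{6}$$

Once $c\kappa_nn^\gamma\ge C$, the Dirichlet component makes up the shortfall in (5), whatever the value of $\nu$.

### B. Lower Bound

The next statement is known [2], [8], and a proof is outlined in [10, Section III-B]. We prove it in Section V, so that the asymptotic minimaxity of $m_n$ is established entirely within this paper.

*Theorem 2:* For every $s_0\in L$, we have $\inf_q\bar r_n(q)\ge\log R_n-o(1)$.

*Remark:* The exponent $\gamma$ in Theorem 1 is best possible. The Appendix shows that if $\kappa_nn^\gamma\to0$, then $\bar r_n(m_n)\ge\log R_n+\frac12\log2-o(1)$.

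## IV. Proof of Theorem 1

In this section, constants depend only on $d$, $k$, and $\alpha$. We write $O(t)$ for a quantity whose absolute value is at most a constant times $t$, for all $n\ge1$, $s_0$, $x^n$, and $\eta$. In particular, $t$ need not be small.

Give each edge its count plus one half as a weight, and set

$$a_{x|s}=n_{x|s}+\tfrac12,\qquad a_s=\sum_xa_{x|s},\qquad N=\sum_sa_s,\qquad \bar\eta_{x|s}=\frac{a_{x|s}}{a_s}.$$

Thus $\nu$ is the smallest edge weight, and $a_s\ge1$. Since $N=n+\ell(d+1)/2$ and $1/2\le\nu\le2n$,

$$N=n\,e^{O(1/\nu)}.\tag{7}$$

### A. Two Consequences of Balance

For $A\subset L$, let $\mathrm{out}(A)$ and $\mathrm{in}(A)$ be the total weights of the edges from $A$ to its complement and from the complement to $A$. The walk crosses in these two directions alternately. Also, the graph has equally many edges in the two directions, because in-degrees equal out-degrees, so the added halves cancel. Hence

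$$\mathrm{in}(A)\le\mathrm{out}(A)+1.\tag{8}$$

*Lemma 1:* For $\eta\in H^\circ$, let $\delta=\max_{s,x}|\log(\eta_{x|s}/\bar\eta_{x|s})|$. Then, for every $s\in L$,

$$\Big|\log\frac{N\mu_s}{a_s}\Big|\le\ell\Big(2\delta+\frac1\nu\Big).$$

*Proof:* Put $f_s=N\mu_s/a_s$ and label the states so that $f_1\ge\dots\ge f_\ell$. Since $\sum_s(a_s/N)f_s=1$, we have $f_1\ge1\ge f_\ell$. It therefore suffices to show that $f_j/f_{j+1}\le e^{2\delta+1/\nu}$ for each $j<\ell$.

Let $A=\{1,\dots,j\}$. By stationarity, the numbers $N\mu_s\eta_{x|s}$ have the same sum over the edges leaving $A$ as over those entering $A$. Each is within a factor $e^\delta$ of $f_sa_{x|s}$, so

$$e^{-\delta}f_j\,\mathrm{out}(A)\le e^{\delta}f_{j+1}\,\mathrm{in}(A).$$

At least one edge leaves $A$, so $\mathrm{out}(A)\ge\nu$. Now (8) gives $\mathrm{in}(A)/\mathrm{out}(A)\le1+1/\nu\le e^{1/\nu}$. ∎

*Lemma 2:* We have $\prod_{s,x}\bar\eta_{x|s}\le2^k\ell\,\nu/n$.

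*Proof:* Choose a state $u_0$ with $a_{u_0}\ge n/\ell$. Follow a shortest path $u_0,\dots,u_j$, where $0\le j\le k$, to the starting vertex of an edge of weight $\nu$, and then follow that edge. The edges used are distinct, because the $u_i$ are. Call their weights $v_0,\dots,v_j$, so that $v_j=\nu$.

For $1\le i\le j$, (8) with $A=\{u_i\}$ gives $v_{i-1}\le a_{u_i}+1\le2a_{u_i}$. Since every $\bar\eta_{x|s}$ is at most one,

$$\prod_{s,x}\bar\eta_{x|s}\le\prod_{i=0}^j\frac{v_i}{a_{u_i}}=\frac{\nu}{a_{u_0}}\prod_{i=1}^j\frac{v_{i-1}}{a_{u_i}}\le\frac{2^k\ell\,\nu}n.\qquad∎$$

### B. Dirichlet Integrals

*Lemma 3:* For $\beta\in\{\alpha,1/2\}$, let $Z_\beta=\int_Hp(x^n|\eta)\prod_{s,x}\eta_{x|s}^{\beta-1}\,d\eta$. Then

$$\frac{Z_\beta}{\hat p(x^n)}=e^{O(1/\nu)}\prod_s\Big(\frac{2\pi}{a_s}\Big)^{d/2}\prod_{s,x}\bar\eta_{x|s}^{\,\beta-1/2}.$$

*Proof:* Dirichlet's integral gives

$$Z_\beta=\prod_s\frac{\prod_x\Gamma(n_{x|s}+\beta)}{\Gamma(n_s+(d+1)\beta)}.$$

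For fixed $y,z>0$, Stirling's formula can be written as

$$\Gamma(j+y)=\sqrt{2\pi}\,j^je^{-j}(j+z)^{y-1/2}\,e^{O(1/(j+z))},\tag{9}$$

with a constant depending on $y$ and $z$. This holds for all integers $j\ge0$, since finitely many values of $j$ affect only the constant.

Apply (9) with $(y,z)=(\beta,1/2)$ in the numerators and with $(y,z)=((d+1)\beta,(d+1)/2)$ in the denominators. Then $j+z$ is $a_{x|s}$ or $a_s$, and is at least $\nu$. The factors $e^{-j}$ cancel, and the factors $j^j$ give $\hat p(x^n)$ by (2). Apart from $e^{O(1/\nu)}$, what remains for state $s$ is

$$(2\pi)^{d/2}\,\frac{\prod_xa_{x|s}^{\beta-1/2}}{a_s^{(d+1)\beta-1/2}}=\Big(\frac{2\pi}{a_s}\Big)^{d/2}\prod_x\bar\eta_{x|s}^{\,\beta-1/2}.\qquad∎$$

### C. Proof of Theorem 1

*Part I (Jeffreys component):* Consider the probability density

$$w(\eta|x^n)=\frac{1}{Z_{1/2}}\,p(x^n|\eta)\prod_{s,x}\eta_{x|s}^{-1/2},$$

and write $E$ for expectation under it. By (3) and Lemma 3, and then by (7) and Lemma 1,

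$$\begin{aligned}\frac{R_n\,p(x^n|\eta)\rho_J(\eta)}{\hat p(x^n)}&=e^{O(1/\nu)}\,w(\eta|x^n)\prod_s\Big(\frac{n\mu_s}{a_s}\Big)^{d/2}\\&=e^{O(\delta+1/\nu)}\,w(\eta|x^n).\end{aligned}\tag{10}$$

Integrating and using $e^{-t}\ge1-t$, we obtain a constant $C_1$ such that

$$\frac{R_n\,m_J(x^n)}{\hat p(x^n)}\ge1-C_1\Big(E\delta+\frac1\nu\Big).\tag{11}$$

If $\nu=1/2$, then (5) holds for any $C\ge1$, since its right side is negative. So let $\nu\ge3/2$. The density $w$ is a product of Dirichlet densities, under which $\eta_{x|s}$ has the Beta$(a_{x|s},a_s-a_{x|s})$ law. Thus $Y=\eta_{x|s}/\bar\eta_{x|s}$ satisfies

$$EY=1,\qquad EY^{-1}=\frac{a_{x|s}}{a_s}\cdot\frac{a_s-1}{a_{x|s}-1}\le1+\frac1{\nu-1}\le1+\frac3\nu.$$

The inequality $t^2\le e^t+e^{-t}-2$ gives $E(\log Y)^2\le3/\nu$. Summing over the edges, we get $(E\delta)^2\le E\delta^2\le3\ell(d+1)/\nu$. With (11), this proves (5).

*Part II (Dirichlet component):* By (3) and Lemma 3,

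$$\frac{R_n\,m_{(\alpha)}(x^n)}{\hat p(x^n)}=\bigg[\frac{C_J}{C_{(\alpha)}^\ell}\,e^{O(1/\nu)}\prod_s\Big(\frac n{a_s}\Big)^{d/2}\bigg]\Big(\prod_{s,x}\bar\eta_{x|s}\Big)^{-\gamma}.\tag{12}$$

The bracket is bounded below by a positive constant, by $a_s\le N$, (7), and $\nu\ge1/2$. By Lemma 2, the last factor is at least a positive constant times $n^\gamma(2\nu)^{-\gamma}$. Since $2\nu\ge1$ and $\gamma<1/2$, we have $(2\nu)^{-\gamma}\ge(2\nu)^{-1/2}$. This proves (6).

*Part III (sum):* Take $K=C/c$. If $Kn^{-\gamma}\le\kappa_n<1$, then (5) and (6) give, for every $x^n$,

$$\frac{R_n\,m_n(x^n)}{\hat p(x^n)}\ge1-\kappa_n+\frac{c\kappa_nn^\gamma-C}{\sqrt\nu}\ge1-\kappa_n.$$

Taking logarithms yields (4). For $\kappa_n=((\ell-1)/n)^b$ with $0<b<\gamma$, we have $\kappa_n\to0$ and $\kappa_nn^\gamma\to\infty$. Hence (4) applies for all large $n$, and its last term is $o(1)$. ∎

## V. Proof of the Lower Bound

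Draw $\eta$ from $\rho_J$ and then draw the data from the chain $\eta$ started at $s_0$. Call the joint law $P$. For each $\eta\in H^\circ$, the law of large numbers for finite irreducible chains gives $n_{x|s}/n\to\mu_s\eta_{x|s}>0$ almost surely. Thus $\delta\to0$ and $\nu\to\infty$ almost surely. For fixed $\epsilon>0$, the set

$$G_n=\{(\eta,x^n):\delta+1/\nu\le\epsilon\}$$

therefore satisfies $P(G_n)\to1$.

Sum and integrate (10) over $G_n$. Since $w(\cdot|x^n)$ is a probability density, there is a constant $C_2$ such that, for every probability mass function $q$ on $\mathcal X^n$,

$$R_nP(G_n)\le e^{C_2\epsilon}\sum_{x^n}\hat p(x^n)\le e^{C_2\epsilon+\bar r_n(q)}.$$

The second inequality uses $\hat p(x^n)\le e^{\bar r_n(q)}q(x^n)$. Hence

$$\liminf_{n\to\infty}\Big(\inf_q\bar r_n(q)-\log R_n\Big)\ge-C_2\epsilon.$$

Letting $\epsilon\to0$ proves Theorem 2. ∎

## VI. Concluding Remark

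Jeffreys prior for a Markov model differs from a product of Dirichlet priors only by the factor $\prod_s\mu_s^{d/2}$. To handle this factor, one needs neither a formula for $\mu_s$ nor its derivatives. It is enough to compare the stationary flow with the observed flow across $\ell-1$ cuts. Because this comparison controls relative errors, it stays valid near the boundary, which is why one estimate serves for all sequences.

## Appendix: Sharpness of the Exponent

We prove the Remark of Section III-B, which is not used elsewhere.

Delete the loop at the state $00\cdots0$. The remaining graph is strongly connected and has equal in- and out-degree at each vertex, so it has an Euler circuit from $s_0$. Let $x^n$ consist of the first $n$ steps of this circuit repeated indefinitely. The deleted edge has count zero, and every other edge has count $n/(\ell(d+1)-1)+O(1)$. Thus $\bar\eta\to\eta^*$, the simple random walk on the remaining directed graph. Its unique stationary law $\mu^*$ is proportional to the out-degrees, so $a_s/n\to\mu_s^*>0$.

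Under $w(\cdot|x^n)$, each $\eta_{x|s}$ has mean $\bar\eta_{x|s}$ and variance at most $1/a_s$. Hence $\eta\to\eta^*$ in probability. Every limit point of $\mu(\eta)$ as $\eta\to\eta^*$ is stationary for $\eta^*$, and so equals $\mu^*$. By bounded convergence,

$$E\prod_s(n\mu_s/a_s)^{d/2}\to1.$$

In the proof of Lemma 3 with $\beta=1/2$, every error factor from (9) now tends to one, except that of the deleted edge, which equals $\Gamma(1/2)/\sqrt{2\pi}=2^{-1/2}$. The first line of (10) therefore gives $R_nm_J(x^n)/\hat p(x^n)\to2^{-1/2}$.

Also, $\prod_{s,x}\bar\eta_{x|s}$ is of exact order $1/n$, so (12) gives $R_nm_{(\alpha)}(x^n)/\hat p(x^n)=O(n^\gamma)$. If $\kappa_nn^\gamma\to0$, the regret of $m_n$ on these sequences is consequently $\log R_n+\frac12\log2+o(1)$. ∎
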